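# Online Generalized Assignment with Frequent Item Types: The Cost of Learning and a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

We consider the online generalized assignment problem with $D$-dimensional bins and unknown Poisson arrivals, in the model of Li, Wang and Yan. There are $m\ge2$ item types, each expected at least $N\ge1$ times, and a historical record whose length is a fraction $h\in[0,1]$ of the horizon. Running time is unrestricted. For every $D\ge3$, we show that the best competitive ratio is
$$1-\Theta\Big(\min\Big\{1,\ \Big(\frac{\ln m}{N}\Big)^{1/3},\ \Big(\frac{\ln m}{hN}\Big)^{1/2}\Big\}\Big),$$
with absolute constants. In particular, no adaptive learning scheme avoids the cube-root loss of a single sampling phase. We then allow arbitrarily many types and bins, and let $N\to\infty$ with $D$ fixed. The best ratio tends to $1$ if $D\le2$ and to exactly $1/2$ if $D\ge3$. Both limits are attained without historical data. The bound of $1/2$ holds even for one bin and known rates.

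*Key words*: Generalized Assignment, Poisson Arrivals, Lower Bounds, Competitive Ratio

## 1. Introduction

In the online generalized assignment problem (GAP), each arriving item must at once be placed in a bin or discarded. A placement earns a reward and uses a vector of the bin's resources. A typical example is a provider that admits jobs to servers with limited processors, memory and storage.

Li, Wang and Yan (2023) study this problem when item types arrive by Poisson processes with unknown rates. They measure the quantity of data by the length $h$ of the history, and its quality by the smallest expected number $N$ of arrivals of a type. Without history, their ratio approaches $e^{-0.225}/(4D+2)$ as $N$ grows. Their guarantees have two further features.

*A cube-root error.* Their algorithm rejects everything during a sampling phase of length $\alpha=(72\ln(1/\delta)/N)^{1/3}$. It then carries an estimation error of $\sqrt{8\ln(1/\delta)/((h+\alpha)N)}$. In online linear programming, repeated learning improves such a cube root to a square root.

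*A dependence on the number of types.* All $m$ rates must be estimated well at once. This requires $\delta<1/m$, so $N$ has to grow like $\ln m$.

We determine how far these guarantees can be improved when computation is unrestricted.

First, for $D\ge3$ and $N\ge\ln m$, their estimation error at $\delta=m^{-2}$ is, up to constants, the distance of the optimal ratio from one (Theorem 1). So the factor $1/(4D+2)$ disappears when $N/\ln m$ is large, but the error term cannot be improved. The algorithm behind this statement is routine, and the contribution is the lower bound.

Second, whether $m$ matters depends on the dimension (Theorem 2, our main result). With arbitrarily many types, the optimal ratio tends to $1$ as $N\to\infty$ in dimensions one and two. It tends to $1/2$ in every higher dimension. The two-dimensional case rests on a stability property of the offline optimum, which holds uniformly in the numbers of types and bins and fails in dimension three.

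Our algorithms solve an offline instance exactly, whereas that of Li, Wang and Yan runs in polynomial time. Our lower bounds apply to all algorithms.

### 1.1. Related Work

Naori and Raz (2019) show that the optimal ratio under random order is $\Theta(1/D)$. For known, time-varying arrival distributions, Wang, Li and Yan (2026) obtain a ratio of at least $4/(7D+8.056)$ and rule out any ratio above $1/(D+1)$. Neither paper assumes that types are frequent. The hard instances of Naori and Raz, inspired by Babaioff et al. (2007), consist of mutually incompatible groups built on geometric scales. We borrow that idea for our three-dimensional instance.

For small demands, Agrawal et al. (2014) improve the cube-root loss of one-time learning to a square root, and Kesselheim et al. (2018) obtain the optimal order. With finitely many fixed types and capacities that grow with the horizon, constant regret is possible under unknown probabilities (Li, Wang and Zhang 2024, Li and Zhang 2026). Our instances lie outside these settings, because a single item can fill a bin. The balance between waiting and erring in our lower bound resembles the $T^{2/3}$ bound for partial monitoring (Cesa-Bianchi et al. 2006).

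The stability proof adapts several offline techniques:

- shifting (Hochbaum and Maass 1985);
- rounding of basic solutions (Frieze and Clarke 1984);
- configuration programs (Fleischer et al. 2011);
- linear grouping (Fernandez de la Vega and Lueker 1981), with slack in all but one coordinate as in Bansal et al. (2016);
- subsampling to shorten a union bound (Alon et al. 2003).

Choosing at random between large and small edges follows Kesselheim et al. (2018).

## 2. Preliminaries

There are finite sets $U$ of bins and $V$ of types. An edge $(u,v)$ has a reward $w_{uv}$ and a demand $r_{uv}\in\mathbb R^D_{\ge0}$. We normalize capacities to $\mathbf 1$, and keep only edges that have positive reward and fit in the empty bin. The horizon is $[0,1]$. Types arrive by independent Poisson processes with rates $\lambda_v\ge N$. An algorithm knows the graph, rewards, demands and $N$, but not the rates.

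**Historical data.** The algorithm also sees the same processes on $[-h,0)$, where $h\in[0,1]$. These items cannot be packed.

**Competitive ratio.** Let ALG and OPT be the expected rewards of the algorithm and of the offline optimum. We write $\rho_D(m,N,h)$ for the supremum, over randomized algorithms, of the worst ratio ALG/OPT on instances with at most $m$ types. The value $m=\infty$ allows any finite number of types. The number of bins is never restricted.

**Packings.** A *bundle* for bin $u$ is a nonnegative vector $z_u$ on its edges. It has load $\ell(z_u)=\sum_v z_{uv}r_{uv}$ and value $w(z_u)=\sum_v z_{uv}w_{uv}$. A *fractional packing* gives every bin a bundle of load at most $\mathbf 1$, and a *packing* is an integral one. The *usage* of type $v$ is $z(v)=\sum_u z_{uv}$. We also write $z(v,t)=\sum_{u:\,w_{uv}>t}z_{uv}$. For $n\in\mathbb R^V_{\ge0}$, define
$$\Phi(z,n)=\sum_v\int_0^\infty\min\{z(v,t),n_v\}\,dt,\qquad f(n)=\max_{\text{packings }z}\Phi(z,n).$$
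Thus $\Phi(z,n)$ is the value left after keeping the $n_v$ most valuable units of each type. For integral $n$, $f(n)$ is the offline optimum. Both functions are nondecreasing, and
$$\Phi(z,cn)\le c\,\Phi(z,n),\qquad f(cn)\le c\,f(n)\qquad(c\ge1).\tag{1}$$

An algorithm *follows* a packing $z$ by treating its items as slots and giving each arrival the best free slot of its type, if there is one. If the arrival counts are $n$, it earns $\Phi(z,n)$.

### 2.1. Important Lemmas

We use three standard tools. Proofs omitted from the main text are in the appendices.

**Lemma 1 (Estimation).** *Suppose there are at most $m$ types, $m\ge2$, and $P_v$ is Poisson with mean $a\lambda_v$. For $0<x\le1$,*
$$\mathbb E\max_v|P_v/\lambda_v-a|\le ax+\frac{2\ln m}{xN}.$$

**Lemma 2 (Trimming).** *Let the bundles $z_u$ be independent, with $\operatorname{Var}z_{uv}\le K\,\mathbb Ez_{uv}$. If $\mathbb Ez(v)\le n_v$ and $n_v\ge K/\eta^2$ for all $v$, then $\mathbb E\Phi(z,n)\ge(1-2\eta)\,\mathbb Ew(z)$.*

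The variance condition holds for entries in $[0,K]$. It holds with $K=1$ for a nonnegative constant plus a Bernoulli variable.

**Lemma 3 (Rounding).** *(a) Every bundle $x$ is the mean of a random bundle $y$ that has the same load, satisfies $\lfloor x\rfloor\le y\le\lceil x\rceil$, and has at most $D$ nonintegral entries.*

*(b) If all $n_v\ge16$, every fractional packing with usage at most $n$ has value at most $2(D+1)f(n)$.*

## 3. Online Multidimensional GAP

In this section $2\le m<\infty$ and $N\ge1$. Put
$$\varepsilon=\varepsilon(m,N,h)=\min\Big\{1,\ \Big(\frac{\ln m}{N}\Big)^{1/3},\ \Big(\frac{\ln m}{hN}\Big)^{1/2}\Big\},$$
where the last term is infinite when $h=0$.

### 3.1. One Sampling Phase

**Algorithm 1** (Sample and follow)

1. Reject all arrivals until time $\varepsilon$.
2. Let $\hat\lambda$ be the arrival counts on $[-h,\varepsilon]$, divided by $h+\varepsilon$.
3. Follow a packing $z$ that maximizes $\Phi(z,\hat\lambda)$.

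**Lemma 4.** *In every dimension, Algorithm 1 has ratio at least $1-13\varepsilon$.*

### 3.2. An Instance That Forces Commitment

Fix positive integers $G$ and $K$, and let $Q=K+2$. The instance $I(G,K)$ has one three-dimensional bin and $G$ groups. For $g=1,\dots,G$, let $c_g=(Q^{-g},Q^{g-G-1})$. Group $g$ has two types:

- a *heavy* type with demand $((1,1)-c_g,\ 0)$ and reward $K$;
- a *light* type with demand $(c_g,\ 1)/K$ and reward $1$.

One heavy and $K$ light items of the same group fill the bin exactly and earn $2K$. A heavy item, however, is incompatible with every other group. To earn more than $K$, an algorithm must therefore stay with the group of its first accepted item.

**Lemma 5.** *Let $\mu_g$ be the rate of the light type of group $g$. Let $t^*$ and $g^*$ be the time and group of the first accepted item, with $t^*=g^*=1$ if there is none. Every packing has value at most $2K$, and*
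$$\mathrm{ALG}\le K+1+\mathbb E[(1-t^*)\mu_{g^*}].$$

We now give one unknown group a slightly higher rate. An early choice is likely to miss that group, and a late choice wastes its advantage.

**Lemma 6.** *There is an absolute constant $c>0$ such that*
$$1-\rho_3(m,N,h)\ge c\,\varepsilon(m,N,h),\qquad 1-\rho_1(2,N,h)\ge c\,\varepsilon(2,N,h).$$
*Both bounds hold with a single bin.*

### 3.3. Parametric Competitive Ratio Analysis

An instance can be padded with unused coordinates, so Lemmas 4 and 6 give the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $D\ge3$, $m\ge2$, $N\ge1$ and $h\in[0,1]$,*
$$c\,\varepsilon(m,N,h)\le1-\rho_D(m,N,h)\le13\,\varepsilon(m,N,h).$$
*For $D\le2$, the same holds with $\varepsilon(2,N,h)$ on the left.*

For $D\ge3$, history therefore changes the order of the loss only once $h$ exceeds $(\ln m/N)^{1/3}$. Without history, the optimal loss is $\Theta(N^{-1/3})$ already for a one-dimensional knapsack with two types.

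## 4. Analysis for Arbitrarily Many Types

When $m$ is unrestricted, some types arrive far more often than expected, however large $N$ is. The offline optimum can exploit these types, and a plan fitted to a sample can be misled by them. We treat the two difficulties in turn.

### 4.1. Stability of the offline optimum

Call an instance *$(\eta,s,N_0)$-stable* if
$$\mathbb Ef(n+X)\le(1+\eta)f(n)$$
whenever the $n_v\ge N_0$ are integers and the $X_v$ are independent nonnegative integer random variables with $\mathbb Ee^{sX_v}\le2$.

**Proposition 1.** *For all $\eta,s>0$ there is an integer $N_0$ such that every instance with $D\le2$ is $(\eta,s,N_0)$-stable.*

The proof distinguishes two kinds of bins. If the cheap items in a bin use a noticeable amount of some resource, dropping a few of them creates slack in that coordinate. Only one other coordinate remains, so bundles can be sorted and exchanged. In the other bins, the cheap items can be summarized by a label from a bounded set. These labels carry too little information to single out the overabundant types.

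In higher dimensions, stability holds after the edges are separated by size. Call an edge *$K$-small* if $r_{uv}\le\mathbf 1/K$, and *$K$-large* otherwise.

**Lemma 7.** *For all $D$ and all $\eta,s>0$, there are integers $K$ and $N_0$ such that every $D$-dimensional instance whose edges are all $K$-small, or all $K$-large, is $(\eta,s,N_0)$-stable.*

### 4.2. No historical data

To discourage a plan from relying on overestimates, we offer a small bonus for the first few copies of every type. Let $\alpha$ be the reciprocal of an integer at least $10$. The *twin instance* adds, for each type, a twin with the same demands and with rewards multiplied by $1+\alpha$.

**Algorithm 2** (Sample and follow with twins; parameters $\alpha$, $N_0$)

1. Reject all arrivals until time $\alpha$. Let $\hat\lambda$ be the counts on $[0,\alpha]$, divided by $\alpha$.
2. Compute an optimal packing of the twin instance that uses at most $\hat\lambda_v$ copies of each original type $v$ and $N_0$ copies of each twin.
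3. Rename the twins as originals, and follow this packing.

**Lemma 8.** *Suppose the twin instance is $(\alpha^2,\alpha^3,N_0)$-stable and $N\ge\max\{(N_0+1)\alpha^{-2},\alpha^{-5}\}$. Then Algorithm 2 has ratio $1-O(\alpha)$, with an absolute constant.*

### 4.3. The limiting competitive ratio

**Theorem 2.** *For every fixed $D$ and every $h\in[0,1]$,*
$$\lim_{N\to\infty}\rho_D(\infty,N,h)=\begin{cases}1,&D\le2,\\ 1/2,&D\ge3.\end{cases}$$
*For $D\ge3$ and every $N$, no ratio above $1/2$ is possible, even with one bin and known rates.*

*Proof.* For $D\le2$, combine Proposition 1 with Lemma 8 and let $\alpha\to0$.

For $D\ge3$, take $K$ and $N_0$ from Lemma 7 with $\eta=\alpha^2$ and $s=\alpha^3$. Toss a fair coin, and run Algorithm 2 on the $K$-small edges or on the $K$-large edges. Adding twins preserves both classes, and the two restricted optima sum to at least OPT. For large $N$, the ratio is thus at least $1/2-O(\alpha)$.

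Conversely, consider $I(G,K)$ with all rates equal to $N$. Lemma 5 gives $\mathrm{ALG}\le K+1+N$. Each group independently receives a heavy item and at least $K$ light items, with a positive probability that does not depend on $G$. Hence $\mathrm{OPT}\to2K$ as $G\to\infty$. Now let $K\to\infty$. □

## 5. Conclusions

From dimension three onward, a ratio approaching one is possible exactly when $N/\ln m\to\infty$, and one sampling phase achieves the optimal order of loss. In dimensions one and two, $N\to\infty$ suffices. Our proof of this last fact needs a very large $N$, and we have not determined the rate of convergence uniformly in $m$. We also leave open the best ratios attainable in polynomial time.

## References

Agrawal S, Wang Z, Ye Y (2014) A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).

Alon N, Fernandez de la Vega W, Kannan R, Karpinski M (2003) Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* 67(2).

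Babaioff M, Immorlica N, Kleinberg R (2007) Matroids, secretary problems, and online mechanisms. *SODA*.

Bansal N, Eliáš M, Khan A (2016) Improved approximation for vector bin packing. *SODA*.

Cesa-Bianchi N, Lugosi G, Stoltz G (2006) Regret minimization under partial monitoring. *Mathematics of Operations Research* 31(3).

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4).

Fleischer L, Goemans MX, Mirrokni VS, Sviridenko M (2011) Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research* 36(3).

Frieze AM, Clarke MRB (1984) Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research* 15(1).

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1).

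Kesselheim T, Radke K, Tönnis A, Vöcking B (2018) Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing* 47(5).

Li G, Wang Z, Zhang J (2024) Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Li Z, Wang H, Yan Z (2023) Sample-based online generalized assignment problem with unknown Poisson arrivals. Manuscript; earlier version of arXiv:2302.08234.

Naori D, Raz D (2019) Online multidimensional packing problems in the random-order model. *ISAAC*; arXiv:1907.00605.

Wang H, Li Z, Yan Z (2026) Multidimensional online resource allocation for large language model services under nonstationary demand. arXiv:2302.08234, revised version.

## Appendix A: Missing proofs in Section 2

### A.1. Proof of Lemma 1

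Let $t=xN$. We have $e^y-1-y\le y^2$ for $|y|\le1$. So each variable $Z=\pm(P_v/\lambda_v-a)$ satisfies $\mathbb Ee^{tZ}\le e^{at^2/N}$. By Jensen's inequality, the expected maximum of these variables is at most $(\ln(2m)+at^2/N)/t$. Finally, $\ln(2m)\le2\ln m$. □

### A.2. Proof of Lemma 2

Let $Z=z(v,t)$ and $\mu=\mathbb EZ\le n_v$. Independence gives $\operatorname{Var}Z\le K\mu$. Since $(y-a)^+\le y^2/(4a)$ for $a>0$,
$$\mathbb E(Z-(1+\eta)n_v)^+\le\mathbb E(Z-\mu-\eta n_v)^+\le\frac{K\mu}{4\eta n_v}\le\frac{\eta\mu}4.$$
Therefore
$$\mathbb E\min\{Z,n_v\}\ge\frac{\mathbb E\min\{Z,(1+\eta)n_v\}}{1+\eta}\ge(1-2\eta)\mu.$$
Integrate over $t$ and sum over $v$. □

### A.3. Proof of Lemma 3

(a) Write $x$ as a convex combination of vertices of the polytope $\{y:\lfloor x\rfloor\le y\le\lceil x\rceil,\ \ell(y)=\ell(x)\}$. A vertex has at most $D$ entries strictly between their bounds.

(b) Apply (a) independently in each bin, and let $z^0_u=\lfloor y_u\rfloor$. For $1\le i\le D$, consider the $i$th nonintegral entry of $y_u$, if it exists. With probability equal to its fractional part, let $z^i_u$ be a single item of that type. Otherwise let $z^i_u$ be empty.

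These are $D+1$ random packings whose means sum to the given fractional packing. Lemma 2 with $K=1$ and $\eta=1/4$ gives $\mathbb Ew(z^i)\le2f(n)$ for each $i$. □

## Appendix B: Missing proofs in Section 3

### B.1. Proof of Lemma 4

We may assume $\varepsilon<1$. Then $\varepsilon^3N=\ln m$ or $h\varepsilon^2N=\ln m$. In both cases, $(h+\varepsilon)\varepsilon^2N\ge\ln m$ and $\varepsilon^2N\ge\ln m$. Let $n'$ and $n$ be the counts on $(\varepsilon,1]$ and $[0,1]$, and put
$$\xi=\max_v\Big|\frac{\hat\lambda_v}{\lambda_v}-1\Big|,\quad\xi'=\max_v\Big|\frac{n'_v}{\lambda_v}-(1-\varepsilon)\Big|,\quad\xi''=\max_v\Big|\frac{n_v}{\lambda_v}-1\Big|.$$
Lemma 1 with $x=\varepsilon$ bounds each mean by $3\varepsilon$. By (1),
$$\Phi(z,n')\ge\frac{(1-\varepsilon-\xi')^+}{1+\xi}f(\hat\lambda)\ge\frac{(1-\varepsilon-\xi')^+(1-\xi)^+}{1+\xi}f(\lambda)\ge(1-\varepsilon-\xi'-2\xi)f(\lambda).$$
Also $f(n)\le(1+\xi'')f(\lambda)$. The ratio is therefore at least $(1-10\varepsilon)^+/(1+3\varepsilon)\ge1-13\varepsilon$. □

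### B.2. Proof of Lemma 5

The third coordinate allows at most $K$ light items. Two heavy items do not fit, because both entries of $c_g$ are at most $1/3$.

A heavy item of group $g$ leaves $c_g$ in the first two coordinates. Since $Q>K$, a light item of group $g'$ then overflows the first coordinate if $g'<g$, and the second if $g'>g$.

So a packing either has no heavy item and value at most $K$, or has one heavy item and lies within one group. In both cases, the algorithm's reward is at most $K+1$ plus the number of light arrivals of group $g^*$ after $t^*$. The strong Markov property at $t^*$ gives the claim. □

### B.3. Proof of Lemma 6

It suffices to treat $N\ge N_1$ for an absolute constant $N_1$. Indeed, instances for $N_1$ are admissible for $1\le N<N_1$, and $\varepsilon(m,N_1,h)\ge\varepsilon(m,N,h)/\sqrt{N_1}$.

Put $\Delta=\varepsilon/4$ and $K=\lceil3N\rceil\le4N$. The definition of $\varepsilon$ gives
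$$\Delta N\ge\sqrt N/5,\qquad(h+\Delta)N\Delta^2\le(\ln m)/8.$$

Let $\mathbb P_0$ be the law in which all rates equal $N$, and let $\mathbb P'$ raise one rate to $(1+\Delta)N$. On $[-h,\Delta]$, the likelihood ratio is $(1+\Delta)^Ye^{-\Delta(h+\Delta)N}$, where $Y$ counts the altered type. Its second moment under $\mathbb P_0$ is $e^{(h+\Delta)N\Delta^2}\le m^{1/8}$. By Cauchy–Schwarz, every event $\mathcal A$ determined by these arrivals and the algorithm's coins satisfies
$$\mathbb P'(\mathcal A)\le\big(m^{1/8}\,\mathbb P_0(\mathcal A)\big)^{1/2}.\tag{2}$$

We also use two estimates for OPT. First, $2Ke^{-N}\le3$. Second, a Poisson variable $P$ with mean $(1+\Delta)N$ satisfies $\mathbb E(P-K)^+\le\operatorname{Var}P/(4(K-\mathbb EP))\le1$.

**Three dimensions, $m\ge4$.** Use $I(G,K)$ with $G=\lfloor m/2\rfloor$, so that $m\le G^3$. The events $\mathcal A_g=\{t^*\le\Delta,\ g^*=g\}$ are disjoint, so some $g$ has $\mathbb P_0(\mathcal A_g)\le1/G$. Raise the light rate of this group. By (2), $\mathbb P'(\mathcal A_g)\le G^{-1/4}\le0.85$.

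Outside $\mathcal A_g$ we have $(1-t^*)\mu_{g^*}\le N$. Lemma 5 gives
$$\mathrm{ALG}\le K+1+N+0.85\,\Delta N.$$
Packing group $g$ gives $\mathrm{OPT}\ge K+(1+\Delta)N-4$, and $\mathrm{OPT}\le8N$. For large $N_1$, the relative loss is at least $(0.15\,\Delta N-5)/(8N)\ge\Delta/100$.

**One dimension, $m=2$.** Take one bin. The heavy type has demand $1$ and reward $(1+\Delta/2)N$. The light type has demand $1/K$ and reward $1$. Let $\mathbb P'$ raise the light rate, and let $\mathcal A$ be the event that a light item is accepted by time $\Delta$.

If the first light item is accepted at time $t$, the conditional expected reward is at most $1+(1-t)\mu$, where $\mu$ is the light rate. If none is accepted, the reward is at most $(1+\Delta/2)N$. Compare with packing the heavy type under $\mathbb P_0$, and the light type under $\mathbb P'$. This gives, respectively,
$$\mathrm{OPT}-\mathrm{ALG}\ge\mathbb P_0(\mathcal A)\frac{\Delta N}2-5,\qquad\mathrm{OPT}-\mathrm{ALG}\ge\mathbb P'(\mathcal A^c)\frac{\Delta N}2-5.$$
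By (2), either $\mathbb P_0(\mathcal A)\ge1/8$ or $\mathbb P'(\mathcal A^c)\ge1/2$. Since $\mathrm{OPT}\le4N$, one of the two relative losses is at least $\Delta/100$ for large $N_1$.

This instance also covers $D=3$ with $m\in\{2,3\}$, because $\varepsilon(3,N,h)\le2\varepsilon(2,N,h)$. □

## Appendix C: Missing proofs in Section 4

### C.1. Proof of Proposition 1

We may assume $D=2$. Let $\eta=1/k$ for an integer $k\ge10$, and let $F=\mathbb Ef(n+X)$. We show that $f(n)\ge(1-O(\eta))F$, with an absolute constant, once $N_0$ is large in terms of $k$ and $s$. This suffices because $k$ is arbitrary.

Let $z=z(\omega)$ be an optimal packing with usage at most $n+X$. We include an independent uniform variable in the outcome $\omega$, so that events can be divided into parts of any prescribed probability. Jensen's inequality gives $\mathbb EX_v\le1/s$. Each step below changes $z$ at an expected cost of $O(\eta)F$.

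**Step 1: Separate the scales of the rewards.** Group the intervals $(k^{2i},k^{2i+2}]$, $i\in\mathbb Z$, by the residue of $i$ modulo $k$. For some residue, the edges with rewards in its intervals carry expected value at most $\eta F$. Delete these edges. The remaining rewards lie in *bands* $(\beta,M\beta]$, where $M=k^{2k-2}$. Rewards in different bands differ by a factor greater than $k^2$.

Split every type into one type for each band in which it has edges. Each new type inherits $n_v$ and $X_v$. The optimum $f'$ of the split instance satisfies
$$f'(n)\le(1+\eta)f(n).\tag{3}$$

To see this, take a split packing with usage at most $n$, and keep the $n_v$ best copies of each original type $v$. Suppose some are discarded, and let $a$ be the least reward kept. The discarded copies in the band of $a$ number no more than the kept copies in higher bands, each of which is worth more than $k^2a$. The lower bands contribute at most $n_va(k^{-2}+k^{-4}+\cdots)$. So the discarded value is at most $\eta$ times the kept value.

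From now on we work in the split instance, and $\beta_v$ denotes the lower end of the band of $v$. The $X_v$ remain independent within each band. By Lemma 3(b), (3) and $f(n)\le F$,
$$\text{every fractional packing with usage at most }n\text{ has value at most }12F.\tag{4}$$

**Step 2: Classify the types.** Given $0<q\le\eta$, define
$$\gamma=\frac{\eta q}M,\quad\delta=\frac{\eta\gamma}2,\quad L=\frac2{\gamma\delta},\quad H=2\Big(\frac{2k}\delta+1\Big)(k^2+1),\quad q'=\frac{\eta^3}H<q.$$
Starting from $q=\eta$, iterate the map $q\mapsto q'$ to obtain $k$ disjoint intervals $(q',q]$. For one of them, the types with $\mathbb Ez(v)/n_v\in(q',q]$ carry expected value at most $\eta F$. Fix that interval and remove those types from $z$. Only $k$ values of $q$ can occur, so one $N_0$ will serve for all of them.

Call $v$ *busy* if $\mathbb Ez(v)>qn_v$, and *idle* otherwise. Then
$$\sum_{v\text{ busy}}\beta_vn_v\le F/q,\qquad\mathbb Ez(v)\le q'n_v\ \text{ for idle }v.\tag{5}$$
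Remove the copies of each busy type in excess of $n_v$. This costs at most $\sum_{v\text{ busy}}M\beta_v/s\le MF/(qsN_0)\le\eta F$.

**Step 3: Classify the bins.** Choose a number $\tau_u\ge0$ with
$$\Pr[w(z_u)>\tau_u]\le\eta\le\Pr[w(z_u)\ge\tau_u],$$
and put $\sigma_u=\eta^2\tau_u$. Then
$$\sum_u\tau_u\le kF,\qquad\sum_u\sigma_u\le\eta F.\tag{6}$$
We can therefore afford a loss of $O(\sigma_u)$ in every bin.

An edge of $u$ is *minor* if $w_{uv}\le\sigma_u$, and *major* if $\sigma_u<w_{uv}\le\tau_u$. All major edges of a bin lie in one band.

In a given outcome, call $u$ *rich* if $w(z_u)>\tau_u$. Otherwise $z_u$ consists of a minor part and at most $k^2$ major items. In that case, call $u$ *loose* if its minor part has load greater than $\delta$ in some coordinate, and *rigid* if not. These names stay fixed under later changes.

Remove all idle items from rich bins, and all idle minor items from rigid bins. For each of the two removals, the mean of what is removed has load at most $\eta\mathbf 1$ in every bin and usage at most $\eta n$. By (4), each costs at most $12\eta F$.

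**Step 4: Replace the idle items in loose bins.** In a loose bin, let $d$ be the first coordinate in which the minor part has load greater than $\delta$. Multiply the minor part by $1-\eta$. This frees at least $\eta\delta$ in coordinate $d$.

We make two passes. In the first, $Y_u$ is the idle major part of the bin. In the second, it is the idle minor part after scaling. Set $Y_u=0$ when $u$ is not loose. Partition the outcomes in which $u$ is loose according to
$$d,\qquad\lfloor2\ell_d(Y_u)/(\eta\delta)\rfloor,\qquad\lfloor w(Y_u)/\sigma_u\rfloor.$$
There are at most $H$ classes. Order each class by the load of $Y_u$ in the other coordinate. *This is where $D\le2$ is essential.* The *donors* of a class are its initial segment of probability $\eta^2/H$, or the whole class if its probability is smaller.

In donor outcomes, remove $Y_u$. This costs at most $\eta^2\tau_u=\sigma_u$ in expectation. In the other outcomes, replace $Y_u$ using the bundles that were removed from the donors of the same class:

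- in the first pass, use the bundle of a random donor, drawn independently for each bin;
- in the second pass, use the average of the donors' bundles.

A replacement loses at most $\sigma_u$ in value. It raises coordinate $d$ by at most $\eta\delta/2$ and does not raise the other coordinate. So the bin remains feasible.

Given $\omega$, a replacement has mean at most $(H/\eta^2)\mathbb EY_u$. By (5), the conditional expected usage of an idle type in all loose bins is now at most $(H/\eta^2)q'n_v=\eta n_v$.

**Step 5: Bound the minor parts of rigid bins.** Let $S_u$ be the minor part of $u$ when $u$ is rigid, and zero otherwise. It contains only busy types, so $S(v)\le n_v$. Put $\bar S_u=L\,\mathbb ES_u$, and remove the excess $R_u=(S_u-\bar S_u)^+$. What remains lies below the deterministic bundle $\bar S_u$, whose value is at most $L\tau_u$.

We will recover the removed value in other bins. Markov's inequality gives $\mathbb ER_{uv}\le n_v/L$, and rigidity gives $\ell(\mathbb ER_u)\le\delta\mathbf 1$. Mark each bin as a *host* with probability $\eta$, independently of everything else. Let $P$ be the fractional packing that gives $\mathbb ER_u/\delta$ to each host $u$ and nothing to the other bins. We claim that
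$$\mathbb E\big(R(v,t)-P(v,t)\big)^+\le\gamma n_v\quad\text{for all }v,t.\tag{7}$$

This is immediate if $\mathbb ER(v,t)\le\gamma n_v$. Otherwise, $P(v,t)$ has mean at least $\eta\gamma n_v/\delta=2n_v$ and is a sum of independent terms in $[0,n_v/(\delta L)]$. Chebyshev's inequality gives $\Pr[P(v,t)<n_v]\le2/(\delta L)=\gamma$. Since $R(v,t)\le n_v$, the claim follows.

Let $P'$ keep only the $R(v)$ most valuable units of each type $v$ in $P$. Integrate (7) over $0\le t\le M\beta_v$ and sum over the busy types. By (5),
$$\mathbb Ew(P')\ge\mathbb Ew(R)-\gamma MF/q=\mathbb Ew(R)-\eta F.$$
We install $P'$ in Step 8.

**Step 6: Label the rigid bins.** We construct a deterministic set $\mathcal K_u\subset\mathbb R^2_{\ge0}$ of size at most $\Gamma=((Lk^2+1)(k^2+1))^2$ with the following property. For every bundle $S\le\bar S_u$ with $w(S)\le\tau_u$, there are $S'\le S$ and $\kappa\in\mathcal K_u$ such that
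$$w(S')\ge w(S)-4\sigma_u,\qquad\ell(S')\le\kappa\le\ell(S).\tag{8}$$

The case $\tau_u=0$ is trivial. Otherwise, fix a coordinate $d$. Lay the types along $[0,w(\bar S_u)]$ as intervals of lengths $w_{uv}\bar S_{uv}$, in increasing order of $r^d_{uv}/w_{uv}$. Let $\varphi(x)$ be this ratio at position $x$. Then $S$ corresponds to a subset of measure $w(S)$, and $\ell_d(S)$ is the integral of $\varphi$ over that subset.

If $w(S)<\sigma_u$, remove everything and set $\kappa_d=0$. Otherwise, take the largest integer $i\ge0$ for which $S$ has measure at least $\sigma_u$ to the right of $i\sigma_u$. Remove that part, whose measure is less than $2\sigma_u$. With $a=\sigma_u\varphi(i\sigma_u)$, the load falls by at least $a$ and ends at most $k^2a$. So one of $0,a,\dots,k^2a$ lies between the new and old loads, and we take it as $\kappa_d$.

Since $i\le Lk^2$, there are at most $\sqrt\Gamma$ possible values of $\kappa_d$. Do this for both coordinates, starting from $S$ each time, and let $S'$ be the entrywise minimum of the two remainders. This proves (8).

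Apply (8) to the remaining minor part of each rigid bin, and call the resulting vector $\kappa_u$ its *label*. Give all other bins the label $\bot$. The present major part of a rigid bin has load at most $\mathbf 1-\kappa_u$, and any bundle within that load can replace it.

**Step 7: Replace the major parts of rigid bins.** Fix a band $(\beta,M\beta]$, and restrict all type vectors to it. Let $U_\beta$ be the set of bins with major edges in this band, and let $m_\beta$ be its number of busy types.

For $A\subseteq U_\beta$, let $\Lambda_A(\kappa,c)$ be the value of the following linear program. Every $u\in A$ with $\kappa_u\ne\bot$ chooses a distribution over integral bundles of at most $k^2$ major items with load at most $\mathbf 1-\kappa_u$. The expected usage must be at most $c$, and the expected value is maximized. Write $\Lambda=\Lambda_{U_\beta}$.

For idle $v$, put $b_v=n_v$. For busy $v$, let $b_v$ be its usage in the major parts of rigid bins, rounded up to a positive multiple of $\eta n_v$. This takes one of $k$ values. The present major parts are feasible for $\Lambda(\kappa,b+X)$. We show that $X$ can be dropped at little cost, although $\kappa$ and $b$ depend on it.

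Let $A$ contain each bin of $U_\beta$ with probability $\theta$, independently of everything else. For fixed $\kappa$ and $c\ge\eta n$, and provided $\theta\eta N_0\ge k^4$,
$$(1-2\eta)\,\theta\Lambda(\kappa,c)\le\mathbb E_A\Lambda_A(\kappa,\theta c)\le\theta\Lambda(\kappa,c).\tag{9}$$
For the left inequality, draw bundles independently from an optimal solution, keep those of $A$, and apply Lemma 2 with supply $\theta c$. The trimmed bundles are mixtures of integral sub-bundles, so they are feasible for the program. For the right inequality, give each bin $u$ its optimal distribution in $\Lambda_A(\kappa,\theta c)$, averaged over $A$ conditional on $u\in A$.

Now fix $A$. By duality there is a price vector $\pi\ge0$ such that
$$\Lambda_A(\kappa,c)\le\Lambda_A(\kappa,\theta b)+\pi\cdot(c-\theta b)\quad\text{for all }c\ge0.\tag{10}$$
Lowering a supply costs at most $M\beta$ per unit, and $b>0$, so every $\pi_v\le M\beta$. Taking $c=0$ gives $\theta\pi\cdot b\le\Lambda_A(\kappa,\theta b)$. For $N_0\ge k^2/s$, it follows that
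$$\theta\|\pi\|_1\le s\eta\,\Lambda_A(\kappa,\theta b).\tag{11}$$

Choose $\pi$ as a function of $b$ and the labels in $A$ alone. It then lies in a set $\Pi_A$ that does not depend on $\omega$ and has at most $(\Gamma+1)^{|A|}k^{m_\beta}$ members. For each fixed member, independence and Jensen's inequality give
$$\mathbb E\exp\Big(\frac{s\,\pi\cdot X}{M\beta}\Big)\le\prod_v2^{\pi_v/(M\beta)}\le\exp\Big(\frac{\|\pi\|_1}{M\beta}\Big).$$
Consequently,
$$\mathbb E\max_{\pi\in\Pi_A}\big(s\,\pi\cdot X-\|\pi\|_1\big)\le M\beta\ln|\Pi_A|.\tag{12}$$

Apply (10) with $c=\theta(b+X)$, and bound $\theta\pi\cdot X$ by (11) and (12). Average over $A$, use (9) on both sides, and divide by $\theta$. This yields
$$(1-2\eta)\,\mathbb E\Lambda(\kappa,b+X)\le(1+\eta)\,\mathbb E\Lambda(\kappa,b)+\frac{M\beta}s\Big(\theta|U_\beta|\ln(\Gamma+1)+m_\beta\ln k\Big).$$

The sets $U_\beta$ are disjoint, and $\tau_u>\beta$ for $u\in U_\beta$. By (5) and (6), the last term sums over all bands to at most
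$$\frac Ms\Big(\theta k\ln(\Gamma+1)+\frac{\ln k}{qN_0}\Big)F.$$
This is at most $\eta F$ if we first choose $\theta$ small and then $N_0$ large. In every band, replace the major parts of the rigid bins by independent draws from an optimal solution of $\Lambda(\kappa,b)$. The total expected cost is $O(\eta)F$.

**Step 8: Assemble and round.** Empty the hosts and install $P'$ in them. The hosts were chosen independently, so emptying them loses an $\eta$ fraction of the expected value. The result is a random fractional packing of expected value at least $(1-O(\eta))F$. Fix $\omega$ and a host set for which the conditional expected value is at least this large.

The bins are now independent. Every random entry is major and at most $k^2$, and every nonintegral entry is minor and deterministic. Each type has expected usage at most $(1+\eta)n_v$:

- A busy type had usage at most $n_v$ after Step 2. The hosts use no more than was removed in Step 5, and Step 7 adds at most $\eta n_v$.
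- An idle type has expected usage at most $\eta n_v$ in loose bins, at most $n_v$ in rigid bins, and none elsewhere.

Apply Lemma 3(a) independently to the minor parts and round down. This loses at most $2\sigma_u$ in bin $u$. Lemma 2 with $K=k^2$ now gives $f'((1+\eta)n)\ge(1-O(\eta))F$. By (1) and (3), the left side is at most $(1+\eta)^2f(n)$. □

### C.2. Proof of Lemma 7

Take a small $\zeta>0$, and let $K=\lceil D/\zeta\rceil$ and $N_0\ge\max\{K/\zeta^2,1/(s\zeta)\}$. Let $z$ be an optimal packing with usage at most $n+X$. Then $\mathbb Ez(v)\le n_v+1/s\le(1+\zeta)n_v$.

If all edges are $K$-large, every entry of $z$ is less than $K$. Draw the bundles independently from their marginal laws.

If all edges are $K$-small, apply Lemma 3(a) independently to the bundles $(1-\zeta)\mathbb Ez_u$. Round each nonintegral entry up or down at random, preserving its mean. Every coordinate of the load is at most $1-\zeta+D/K\le1$.

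In both cases, Lemma 2 and (1) give $(1+\zeta)f(n)\ge(1-\zeta)(1-2\zeta)\,\mathbb Ef(n+X)$. Choose $\zeta$ small in terms of $\eta$. □

### C.3. Proof of Lemma 8

Let $f^+(n,n')$ be the optimum of the twin instance with supplies $n$ for the originals and $n'$ for the twins. Put
$$\bar n=\lceil(1+\alpha^2)\lambda\rceil,\qquad\nu=N_0\mathbf 1,\qquad W=f^+(\bar n,\nu).$$
The assumption on $N$ gives $\nu\le\bar n$ and $\bar n+\nu\le(1+2\alpha^2)\lambda$.

We use the following fact twice. If a fixed packing has usage at most $c_v$ of type $v$, then trimming it to supply $n_v$ keeps at least a fraction $\min\{1,n_v/c_v\}$ of that type's value.

**The benchmark.** Let $s=\alpha^3$ and $X=(\hat\lambda-\bar n)^+$, which is an integral vector. Since $e^x-1\le x(1+x)$ on $[0,1]$,
$$\mathbb Ee^{sX_v}\le1+\exp\big(\alpha\lambda_v(e^{\alpha^2}-1)-\alpha^3(1+\alpha^2)\lambda_v\big)\le2.$$
The same bound holds for the excess over $\bar n$ of the counts on $[0,1]$, because $e^s-1\le s(1+\alpha^2)$. Stability therefore gives $\mathrm{OPT}\le(1+\alpha^2)W$.

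**The plan.** We have $\mathbb E|\hat\lambda_v-\lambda_v|\le\sqrt{\lambda_v/\alpha}\le\alpha^2\lambda_v$. Hence $\mathbb E\min\{1,\hat\lambda_v/\bar n_v\}\ge1-3\alpha^2$. Trimming a packing that attains $W$ gives
$$\mathbb Ef^+(\hat\lambda,\nu)\ge(1-3\alpha^2)W.$$

Let $z$ be the packing computed in the second step of Algorithm 2. Choose a part $y\le z$ with $(z(v)-\bar n_v)^+\le X_v$ copies of each original type $v$. Turn these copies into twins. The new packing has usage at most $(\bar n,\nu+X)$ and value $f^+(\hat\lambda,\nu)+\alpha w(y)$. By stability,
$$(1-3\alpha^2)W+\alpha\,\mathbb Ew(y)\le\mathbb Ef^+(\bar n,\nu+X)\le(1+\alpha^2)W.$$
Thus $\mathbb Ew(y)\le4\alpha W$.

**The reward.** After the twins are renamed, $z-y$ is a part of the plan with usage at most $(1+2\alpha^2)\lambda$. Its expected value is at least $(1-3\alpha^2-4\alpha)W/(1+\alpha)$.

The counts $n'$ after time $\alpha$ are independent of the plan and have means $(1-\alpha)\lambda$. Therefore
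$$\mathbb E\min\Big\{1,\frac{n'_v}{(1+2\alpha^2)\lambda_v}\Big\}\ge\frac{1-\alpha-N^{-1/2}}{1+2\alpha^2}=1-O(\alpha).$$
Following the whole plan earns at least as much as following this part. Hence $\mathrm{ALG}\ge(1-O(\alpha))W\ge(1-O(\alpha))\,\mathrm{OPT}$. □
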